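# How Much Can Immediate Acceptance Gain? A Sharp Constant for Logit Markets with a Common Priority

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under truthful reports, Immediate Acceptance (IA) and Deferred Acceptance (DA) have asymptotically equal expected average ranks in balanced markets with uniform preferences and bounded quotas (Ortega, 2026). We ask how far apart they can be otherwise. Consider i.i.d. multinomial logit preferences with arbitrary school popularities and quotas, enough seats, and a common priority order. We show that, as expected ranks grow, the ratio of DA's expected average rank to IA's lies between $1$ and $\lambda+o(1)$, where $\lambda\approx1.31$ is defined by a differential equation. This constant is best possible, and a vanishing fraction of unpopular schools suffices to approach it. For uniform preferences in balanced markets with $m$ schools and arbitrary priorities, the equivalence extends to quotas of at most $(1+o(1))\log m$, can fail at $c\log m$ for every $c>1$, and the sharp upper bound on the ratio is $2$.

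## 1 Introduction

A school district that chooses Immediate Acceptance (IA) over Deferred Acceptance (DA) gives up strategy-proofness in the hope of placing students higher on their lists. Ortega (2026) shows that this hope fails in the standard random market, even if everyone reports truthfully. With $n$ students, $n$ schools and uniform preferences, both mechanisms have expected average rank asymptotic to $\log n$. They remain equivalent with bounded quotas.

Real schools differ in popularity and size. Does the equivalence survive these differences? If it does not, how much can IA gain?

We answer both questions for multinomial logit preferences, in which each student draws her list in proportion to the schools' popularities. We place no restriction on popularities or quotas, except that there are enough seats. Suppose that the schools share one priority order, as under a single lottery, so that DA coincides with Serial Dictatorship (SD).

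The equivalence turns out to be fragile. In a one-to-one market, lowering the popularity of only $O((\log n)^2)$ schools can make DA's expected average rank more than $1.298$ times IA's. Yet this example is almost the worst possible. Among all logit markets whose expected ranks tend to infinity, the supremum of the limiting ratio is
$$\lambda\approx1.31.$$
In that regime, IA can therefore lower the expected average rank by about 24 percent and no more. The same limit binds every procedure in which students move down their lists without returning to an earlier choice.

The constant comes from a term that is negligible in the classical analysis. Wilson (1972) and Knuth (1976) let students draw schools with replacement and ignore repetitions. In a balanced market, IA and DA need the same number of raw draws, namely the time a coupon collector takes to fill every seat. They differ only in how many draws are repetitions. When a few schools are unpopular, some students travel far down their lists and repetitions become a first-order effect. Under SD, the last students begin searching when only the hardest seats to find are left. Under IA, they have already worked through part of their lists.

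To bound this advantage, we give each student a continuous-time clock of draws and impose a deadline. We then splice together the portions of all clocks that precede the deadline. The result is again a coupon collector, whatever the procedure, and this limits how many students can finish early. Averaging the resulting inequality over a suitable random deadline gives the upper bound. A market that makes all these inequalities nearly tight at once gives the matching example.

We also return to uniform preferences with arbitrary priorities and determine how far the bounded-quota assumption can be relaxed. With $m$ schools, the threshold for the largest quota is $\log m$, with leading constant one.

**Positioning in the Literature.** The closest paper is Ortega (2026), whose sequential implementation of IA and pooling of raw draws are our starting point. Pritchard and Wilson (2023) compute the limiting share of students who receive each fixed rank under IA and SD with uniform preferences. Mennle and Seuken (2014) compare the mechanisms by rank dominance. These results do not bound the size of IA's advantage when popularities differ.

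Ashlagi et al. (2021) find DA's average rank in logit markets with finitely many tiers of fixed proportions and popularities. Repetitions are negligible there too. Allman, Ashlagi and Nikzad (2023) compare tie-breaking rules for DA in a continuum logit model.

Two of our tools are borrowed. Embedding a coupon collector in Poisson processes is classical (Holst, 1986). Randomizing a deadline is the idea behind randomized rent-or-buy algorithms (Karlin et al., 1994).

## 2 Model and Main Results

There are $n$ students and $m$ schools. School $s$ has an integer quota $q_s\ge1$ and a popularity $w_s>0$. We assume $\sum_s q_s\ge n$ and call the market *balanced* if equality holds. For a set $V$ of schools, write $w(V)=\sum_{s\in V}w_s$.

In a *logit market*, each student independently ranks all schools by sampling without replacement, with probabilities proportional to $w_s$. Equal popularities give uniform preferences. Reports are truthful. Priorities are strict and fixed before preferences are drawn. They are *common* if all schools use the same order.

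Under IA, each unassigned student applies in round $k$ to her $k$-th choice, and schools permanently fill their remaining seats by priority. Under DA, acceptances are tentative. Under SD, students take turns, in a fixed order, choosing their best school with a free seat. With common priorities, DA is SD.

An *application procedure* repeatedly calls a student, chosen on the basis of the applications seen so far. She applies to the best school she has not yet tried. When the procedure stops, every student must be assigned the last school she applied to, and quotas must be respected. Examples are SD, IA and DA under any priorities, and IA with skips if skipped schools count as applications.

For such a procedure $A$, let $T^A$ be the sum of the students' ranks, which is also the number of applications. Write $r^A=\mathbb E[T^A]/n$.

Let $z$ be the unique continuous function on $[0,1]$ with $z(0)=0$ that satisfies, for $0<g<1$,
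$$z(g)>g^2,\qquad \bigl(z(g)-g^2\bigr)z'(g)=2(1-g)z(g).\tag{1}$$
Define $\lambda=z(1)$. Our proofs show that $z$ exists and that $1.298<\lambda\le4/3$. The value $\lambda\approx1.31$ comes from numerical integration and is not used in any proof.

**Theorem 1.** *There is an absolute constant $C$ such that, in every logit market and for every application procedure $A$,*
$$r^{\mathrm{SD}}\le\lambda\,r^A+C\sqrt{r^A}\,\log(2r^A)\qquad\text{and}\qquad r^{\mathrm{SD}}\le2r^A-1.$$
*If priorities are common, then also $r^{\mathrm{IA}}\le r^{\mathrm{SD}}$.*

**Theorem 2.** *For every $\varepsilon>0$, there are a quota $q$ and a sequence of balanced logit markets, with common priorities and all quotas equal to $q$, such that $r^{\mathrm{IA}}\to\infty$ and*
$$\liminf_{m\to\infty}\frac{r^{\mathrm{DA}}}{r^{\mathrm{IA}}}>\lambda-\varepsilon.$$
*All but $O((\log m)^2)$ schools in these markets are equally popular. With $q=1$, the same holds with $1.298$ in place of $\lambda-\varepsilon$.*

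Together, the theorems identify the largest first-order gain from IA.

**Corollary 1.** *Over sequences of logit markets with common priorities and $r^{\mathrm{DA}}\to\infty$, the supremum of $\limsup r^{\mathrm{DA}}/r^{\mathrm{IA}}$ is exactly $\lambda$.*

Theorem 1 cannot extend to all mechanisms, since uniform one-to-one markets admit assignments with bounded expected average rank (Nikzad, 2022).

## 3 Proof of Theorem 1

### 3.1 A continuous-time implementation

Give each student an independent *clock*. It consists of independent Poisson processes, one of rate $w_s$ for each school $s$, whose arrivals we call *ticks*. Let $X_{is}$ be the time of the first tick of $s$ on student $i$'s clock. Ranking schools by increasing $X_{is}$ gives logit preferences.

Calling a student runs her clock from where it last stopped until an untried school ticks. Let $\tau_i$ be the final reading of her clock. Her rank is $N_i(\tau_i)$, where
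$$N_i(t)=|\{s:X_{is}\le t\}|,\qquad R(t):=\mathbb E[N_i(t)]=\sum_s(1-e^{-w_st}).$$

Give each student a *deadline* $\sigma_i$ that is a stopping time for her own clock. Take the pieces of the clocks that are run before their owners' deadlines, and concatenate them in the order in which they are run. Their total length is
$$Y=\sum_i\min(\tau_i,\sigma_i).$$
After time $Y$, continue with a fresh independent clock. We call the result the *spliced clock*, or the *pooled clock* if all deadlines are infinite.

There are at most $nm$ pieces. Each is selected using past information and ends at a stopping time. By the strong Markov property, the spliced clock consists of independent Poisson processes of rates $w_s$. This holds relative to the filtration that also records what the procedure reveals between pieces, and $Y$ is a stopping time for that filtration.

Call the first $q_s$ ticks of each school $s$ on the spliced clock *useful*. Let $V(u)$ be the set of schools $s$ with fewer than $q_s$ ticks by time $u$, and let $W(u)=w(V(u))$. Let $V_j$ and $W_j$ be their values just before the $j$-th useful tick. The law of $(V_1,\dots,V_n)$ depends on neither the procedure nor the deadlines.

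Let $J$ be the smaller of $n$ and the number of useful ticks in $[0,Y]$. Useful ticks arrive at rate $W(u)$, so for every $f\ge0$,
$$\mathbb E\sum_{j\le J}f(V_j)\le\mathbb E\int_0^Y f(V(u))W(u)\,du,\tag{2}$$
where the integrand is zero if $V(u)$ is empty. In a balanced market there are exactly $n$ useful ticks, and
$$\mathbb E\sum_{j\le n}f(V_j)=\mathbb E\int_0^\infty f(V(u))W(u)\,du.\tag{3}$$

A student prefers $s$ to every school in a nonempty set $V$ with probability
$$p_s(V)=\mathbf 1_{\{s\notin V\}}\frac{w_s}{w_s+w(V)}.$$
Her best school in $V$ therefore has expected rank $\rho(V)=1+\sum_sp_s(V)$, and
$$0\le\rho(V)-\sum_s\frac{w_s}{w_s+w(V)}\le1.\tag{4}$$

Under SD, a called student has tried only full schools and is accepted as soon as a school with a free seat ticks. The same is true under IA with common priorities if students are called in priority order within each round. In both cases, the pooled clock's $V_j$ is the set of schools with a free seat just before the $j$-th acceptance. Under SD, the $j$-th student's preferences are independent of $V_j$. Hence
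$$\mathbb E[T^{\mathrm{SD}}]=\mathbb E\sum_{j\le n}\rho(V_j).\tag{5}$$

### 3.2 The upper bound

Fix an application procedure $A$. If $\tau_i\le\sigma_i$, the tick that determines student $i$'s assignment appears on the spliced clock by time $Y$. At most $q_s$ such students are assigned to $s$, so there are at most $J$ of them in total. Thus
$$n-J\le|\{i:\tau_i>\sigma_i\}|.\tag{6}$$

**Lemma 1.** *We have $r^{\mathrm{SD}}\le2r^A-1$. Moreover, for all $\theta,\kappa>0$,*
$$\mathbb E\sum_{j\le n}\min\Bigl(1,\frac{\kappa}{W_j}\Bigr)\le\sum_i\mathbb E\bigl[\mathbf 1_{\{\tau_i>\theta\}}+\kappa\min(\tau_i,\theta)\bigr].\tag{7}$$

*Proof.* For (7), take $\sigma_i=\theta$. The terms with $j>J$ sum to at most $n-J$, which is bounded by (6). By (2), the terms with $j\le J$ have expected sum at most $\kappa\mathbb E[Y]$.

For the first claim, fix $s$ and take $\sigma_i=X_{is}$. Let $B_s$ be the number of students who prefer $s$ to their assignment. Then (6) reads $n-J\le B_s$, and (2) gives
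$$\mathbb E\sum_{j\le J}p_s(V_j)\le\mathbb E\int_0^Yw_s\mathbf 1_{\{s\notin V(u)\}}\,du.$$
The right side is the expected number of ticks of $s$ in $[0,Y]$ beyond the first $q_s$. The ticks of $s$ in $[0,Y]$ are applications by distinct students, so that number is at most $B_s$. Hence $\mathbb E\sum_{j\le n}p_s(V_j)\le2\mathbb E[B_s]$. Sum over $s$, using (5) and $\sum_sB_s=T^A-n$. ∎

We now choose the distribution over which to average (7).

**Lemma 2.** *The function $z$ exists, is unique and is strictly increasing. It satisfies $z(g)\ge2g-g^2$ and $1<\lambda\le4/3$. For $0<g<1$, put*
$$\kappa(g)=\frac g{1-g},\qquad\theta(g)=\log\frac{\lambda}{z(g)},\qquad\nu(dg)=2(1-g)\,dg.$$
*Then, for every $x>0$,*
$$\int\min\Bigl(1,\frac{\kappa(g)}x\Bigr)\nu(dg)=\frac1{1+x},\tag{8}$$
$$\int\bigl[\mathbf 1_{\{x>\theta(g)\}}+\kappa(g)\min(x,\theta(g))\bigr]\nu(dg)=\lambda(1-e^{-x}).\tag{9}$$

*Proof.* Write (1) as $z'=\Phi(g,z)$, where
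$$\Phi(g,z)=2(1-g)\Bigl(1+\frac{g^2}{z-g^2}\Bigr).$$
The Lipschitz functions with $z(0)=0$ and $2-2g\le z'\le2-g$ almost everywhere form a compact convex subset of $C[0,1]$. Each satisfies $z-g^2\ge2g(1-g)$, and hence
$$2-2g<\Phi(g,z(g))\le2-g\qquad(0<g<1).$$
The map $z\mapsto\int_0^{\,\cdot}\Phi(h,z(h))\,dh$ therefore preserves this set, and it is continuous by dominated convergence. Schauder's theorem gives a fixed point. It solves (1), is strictly increasing, and has $z(1)>1$.

Suppose that $\bar z$ is continuous, $\bar z(0)=0$, and $\bar z>g^2$ and $\bar z'\ge\Phi(g,\bar z)$ on $(0,1)$. Since $\Phi$ decreases in its second argument, $z-\bar z$ decreases wherever it is positive. Hence $z\le\bar z$, which proves uniqueness. The function $\bar z=2g-g^2/2-g^3/12-g^7/12$ meets these conditions, because $\bar z-g^2\ge g/3$ and
$$144\bigl[(\bar z-g^2)\bar z'-2(1-g)\bar z\bigr]=g^4\bigl[(42+3g)(1-4g^3+3g^4)+g^5+7g^9\bigr]\ge0.$$
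Thus $\lambda\le\bar z(1)=4/3$.

For (8), split the integral at $h=x/(1+x)$. It equals $h^2/x+(1-h)^2=1/(1+x)$.

For (9), note that $\theta$ is a decreasing bijection from $(0,1)$ to $(0,\infty)$, and write $x=\theta(h)$. Integrating by parts, the left side equals
$$(1-h)^2+h^2\theta(h)+\int_h^12g\,\theta(g)\,dg=\int_h^1\Bigl[2(1-g)+g^2\frac{z'(g)}{z(g)}\Bigr]dg.$$
By (1), the last integrand is $z'(g)$. The integral is therefore $\lambda-z(h)=\lambda(1-e^{-x})$. ∎

Fix a school $s$. Apply (7) with parameters $\theta(g)/w_s$ and $w_s\kappa(g)$, and integrate against $\nu$. By (8) and (9),
$$\mathbb E\sum_{j\le n}\frac{w_s}{w_s+W_j}\le\lambda\sum_i\mathbb E[1-e^{-w_s\tau_i}].$$
Summing over schools and using (4) and (5),
$$r^{\mathrm{SD}}\le1+\frac\lambda n\sum_i\mathbb E[R(\tau_i)].\tag{10}$$
It remains to compare $R(\tau_i)$ with the actual rank $N_i(\tau_i)$.

**Lemma 3.** *For $0<\varepsilon\le1/2$,*
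$$(1-\varepsilon)\mathbb E[R(\tau_i)]\le\mathbb E[N_i(\tau_i)]+1+\frac{1+\log(2/\varepsilon^2)}{\varepsilon}.$$

*Proof.* For $j=0,\dots,m-1$, define $t_j$ by $R(t_j)=j$. Let $\Delta=\max_j[(1-\varepsilon)j-N_i(t_j)]\ge0$. Taking $j=\lfloor R(\tau_i)\rfloor$ shows that $(1-\varepsilon)R(\tau_i)\le N_i(\tau_i)+1+\Delta$.

The variable $N_i(t_j)$ is a sum of independent indicators and has mean $j$. Chernoff's bound gives, for $x\ge0$,
$$\mathbb P(\Delta>x)\le\sum_{j\ge1}e^{-(\varepsilon j+x)^2/(2j)}\le e^{-\varepsilon x}\sum_{j\ge1}e^{-\varepsilon^2j/2}\le\frac2{\varepsilon^2}e^{-\varepsilon x}.$$
Integrating the smaller of this bound and $1$ proves the claim. ∎

Substituting Lemma 3 into (10), with $\varepsilon=1/(2\sqrt{r^A})$, proves the first inequality of Theorem 1.

### 3.3 The lower bound

We now show that $r^{\mathrm{SD}}\ge r^{\mathrm{IA}}$ under common priorities. The argument concerns one student at a time, so we drop her index.

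**Lemma 4.** *Let $U_1\supseteq U_2\supseteq\cdots$ be fixed nonempty sets of schools. Let $K$ be the first $k$ for which the student's $k$-th choice lies in $U_k$. Then $\mathbb E[K]\le\mathbb E[\rho(U_K)]$.*

*Proof.* Write $s\succ U$ if she prefers $s$ to every school in $U$. By nesting, $K\le m$ and her $K$-th choice is her best school in $U_K$. It therefore suffices to prove, for each $s$, that
$$\mathbb P(s\succ U_K)\le\mathbb E[p_s(U_K)].\tag{11}$$

Both sides vanish if $s$ lies in every $U_k$. Otherwise, let $k_0$ be the first index with $s\notin U_{k_0}$. The event $K<k_0$ contributes nothing to either side. On $K\ge k_0$, condition on her first $k_0-1$ choices. These lie outside $U_{k_0}\cup\{s\}$, and the rest of her list is a logit order on the remaining schools. We may thus assume $k_0=1$.

Let $D_k=\{s\succ U_{k+1}\}\setminus\{s\succ U_k\}$. Telescoping gives
$$\mathbb P(s\succ U_K)=p_s(U_1)+\sum_k\mathbb P(K>k,\ D_k),$$
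$$\mathbb E[p_s(U_K)]=p_s(U_1)+\sum_k\mathbb P(K>k)\,\mathbb P(D_k).$$

Fix $k$, put $Z=\min_{t\in U_k}X_t$, and condition on all $X_t$ with $t\notin U_k\cup\{s\}$. The event $K>k$ says that, for each $j\le k$, at least $j$ schools precede all of $U_j$. It depends only on $(Z,X_s)$, and it is increasing in $Z$ and decreasing in $X_s$.

Harris's (1960) inequality states that an increasing event and a decreasing event in independent variables are nonpositively correlated. Applying it to $(Z,-X_s)$ and removing the conditioning,
$$\mathbb P(K>k,\ Z<X_s)\le\mathbb P(K>k)\,\mathbb P(Z<X_s).$$

We have $D_k\subseteq\{Z<X_s\}$. On $\{Z<X_s\}$, the event $K>k$ does not depend on the value of $X_s$. Given $Z<X_s$, the value of $Z$ and the outside variables, memorylessness shows that $D_k$ has the constant probability
$$\Bigl(1-\frac{w(U_{k+1})}{w(U_k)}\Bigr)\frac{w_s}{w_s+w(U_{k+1})}.$$
Multiplying the previous inequality by this constant gives $\mathbb P(K>k,\ D_k)\le\mathbb P(K>k)\mathbb P(D_k)$. This proves (11). ∎

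Run IA without student $i$. Let $U^i_k$ be the set of schools with a free seat when her turn in round $k$ would come, keeping the final set once that run has ended. These sets are nested, nonempty and independent of her preferences.

Until she is accepted, her presence changes nothing for the others. Her rank $K_i$ is therefore the index in Lemma 4, and $U^i_{K_i}=V_j$ if hers is the $j$-th acceptance. By (5),
$$\mathbb E[T^{\mathrm{IA}}]\le\sum_i\mathbb E[\rho(U^i_{K_i})]=\mathbb E\sum_{j\le n}\rho(V_j)=\mathbb E[T^{\mathrm{SD}}].$$
This completes the proof of Theorem 1.

## 4 Proof of Theorem 2

### 4.1 Markets with a few unpopular schools

Fix a quota $q$ and finitely many pairs $a_\ell,b_\ell>0$. Put $Q=\lceil(\log m)^2\rceil$. For each $\ell$, give $\lfloor a_\ell Q\rfloor$ schools popularity $b_\ell/Q$. All other schools have popularity $1$. There are $mq$ students, all quotas equal $q$, and priorities are common.

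The *profile* of this sequence of markets is
$$M(u)=\sum_\ell a_\ell\,\mathbb E\bigl[(q-\operatorname{Poi}(b_\ell u))^+\bigr].\tag{12}$$
It decreases to zero, and so does $\omega(u):=-M'(u)=\sum_\ell a_\ell b_\ell\,\mathbb P(\operatorname{Poi}(b_\ell u)<q)$.

For any positive, continuous, nonincreasing function $M$ on $[0,\infty)$, define
$$\mathcal D(M)=\int\inf_{u\ge0}\bigl[M(u)+\kappa(g)u\bigr]\,\nu(dg),\qquad\mathcal I(M)=\int_0^\infty\exp\Bigl(-\int_0^u\frac{dv}{M(v)}\Bigr)du.$$
Both functionals are continuous under locally uniform convergence within this class, by dominated convergence. Indeed, the infimum is at most $M(0)$ and is attained in $[0,M(0)/\kappa(g)]$, while the integrand of $\mathcal I$ is at most $e^{-u/M(0)}$.

For a profile (12), the infimum equals $\int_0^\infty\min(\omega(u),\kappa(g))\,du$. Thus (8) gives
$$\mathcal D(M)=\int_0^\infty\frac{\omega(u)}{1+\omega(u)}\,du.\tag{13}$$

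**Lemma 5.** *In these markets,*
$$\liminf_{m\to\infty}\frac{\mathbb E[T^{\mathrm{SD}}]}{mQ}\ge\mathcal D(M),\qquad\limsup_{m\to\infty}\frac{\mathbb E[T^{\mathrm{IA}}]}{mQ}\le\mathcal I(M).$$

*Proof.* Use the pooled clock. Let $M_m(u)$ be the number of empty seats at time $Qu$, which is also the number of unassigned students.

Fix $u>0$. The expected number of empty seats at popular schools is at most $mq\,\mathbb P(\operatorname{Poi}(Qu)<q)=o(1)$. By the law of large numbers, $M_m(u)/Q\to M(u)$ in $L^1$ and $W(Qu)\to\omega(u)$ in probability.

For SD, retain only the popular schools in the sum in (4). Equations (3) and (5) give
$$\mathbb E[T^{\mathrm{SD}}]\ge(m-O(Q))\,Q\int_0^\infty\mathbb E\Bigl[\frac{W(Qu)}{1+W(Qu)}\Bigr]du.$$
Fatou's lemma and (13) prove the first claim.

For IA, let $T_m(u)$ count the applications made by time $Qu$. Let $L_m(u)=m-k+1$, where $k$ is the round then in progress, or the last round if IA has ended. While IA runs, applications arrive at a rate equal to the total popularity of the called student's untried schools. For large $m$, this rate lies between $L_m(u)-O(Q)$ and $L_m(u)$.

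Since $M(u)>0$, IA is still running at time $Qu$ with probability tending to one. The compensated application count has variance at most $mQu$. Hence
$$T_m(u)=Q\int_0^uL_m(v)\,dv+o_{\mathbb P}(mQ).$$

Fix $v,\delta>0$. Between times $Qv$ and $Q(v+\delta)$, at most $M_m(v)$ students are active, and each applies at most once per round. Therefore
$$Q\delta L_m(v+\delta)-o_{\mathbb P}(mQ)\le T_m(v+\delta)-T_m(v)\le M_m(v)\bigl[L_m(v)-L_m(v+\delta)+1\bigr].$$
Rearranging,
$$L_m(v+\delta)\le\frac{L_m(v)}{1+\delta/M(v)}+o_{\mathbb P}(m).$$
Iterate over a fixed grid $\delta,2\delta,\dots,u$, starting from $L_m(\delta)\le m$. Let $m\to\infty$ and then refine the grid. Since $0\le L_m/m\le1$, we obtain
$$\limsup_{m\to\infty}\frac{\mathbb E[L_m(u)]}m\le\exp\Bigl(-\int_0^u\frac{dv}{M(v)}\Bigr).$$

At most $mM_m(u)$ applications occur after time $Qu$, so
$$\mathbb E[T^{\mathrm{IA}}]\le Q\int_0^u\mathbb E[L_m(v)]\,dv+m\,\mathbb E[M_m(u)].$$
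By the reverse Fatou lemma, the upper limit in the statement is at most $\mathcal I(M)+M(u)$. Let $u\to\infty$. ∎

In particular, $r^{\mathrm{SD}}\to\infty$ in these markets, and so $r^{\mathrm{IA}}\to\infty$ by Theorem 1. It remains to make $\mathcal D/\mathcal I$ large.

### 4.2 A one-to-one example

With $q=1$, the profile $e^{-bu}+5e^{-u}$ has the form (12). As $b\downarrow0$, it converges locally uniformly to $M(u)=1+5e^{-u}$.

Adding $1$ to a function adds $1$ to $\mathcal D$, so (13) gives $\mathcal D(M)=1+\log6$. Also,
$$\mathcal I(M)=\int_0^\infty\frac{6}{e^u+5}\,du=\frac65\log6.$$
The ratio is $\frac56(1+1/\log6)>1.298$. A sufficiently small fixed $b>0$ proves the last claim of Theorem 2. With Theorem 1, it also proves $\lambda>1.298$.

### 4.3 The extremal profile

Let $\eta(t)=\kappa(\theta^{-1}(t))$, a positive decreasing function on $(0,\infty)$. By (1),
$$\int_0^\infty\eta(t)\,dt=\int_0^1\frac{2g}{z(g)-g^2}\,dg.$$
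This is finite because $z(g)-g^2\ge2g(1-g)$ and $z(1)>1$. Define
$$F(t)=\exp\Bigl(-\int_0^t\eta\Bigr),\qquad u(t)=\int_0^tF,\qquad M^*(u(t))=F(t).$$
Since $F$ is bounded away from zero, $M^*$ is defined on all of $[0,\infty)$. Its derivative at $u(t)$ is $-\eta(t)$ for $t>0$, so it is convex and strictly decreasing.

We have $\int_0^{u(t)}dv/M^*(v)=t$, and hence $\mathcal I(M^*)=\int_0^\infty e^{-t}F(t)\,dt$.

Let $\tau\in(0,\infty]$ be a random variable with $\mathbb P(\tau>t)=F(t)$. By convexity, the infimum in $\mathcal D(M^*)$ is attained at $u(\theta(g))$, where it equals
$$F(\theta(g))+\kappa(g)\int_0^{\theta(g)}F=\mathbb E\bigl[\mathbf 1_{\{\tau>\theta(g)\}}+\kappa(g)\min(\tau,\theta(g))\bigr].$$
Identity (9) extends to $x=\infty$ by monotone convergence. It gives
$$\mathcal D(M^*)=\lambda\,\mathbb E[1-e^{-\tau}]=\lambda\,\mathcal I(M^*).$$

Finally, $M^*$ is a locally uniform limit of profiles (12). Interpolate it linearly on a fine grid of a long interval, continue the last segment until it reaches zero, and set it to zero afterwards. By convexity, the result is a finite sum $\sum_\ell c_\ell(1-u/u_\ell)^+$ with $c_\ell,u_\ell>0$.

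Take $a_\ell=c_\ell/q$ and $b_\ell=q/u_\ell$. The Poisson variance shows that the $\ell$-th term of (12) is within $c_\ell\sqrt{u/(qu_\ell)}$ of $c_\ell(1-u/u_\ell)^+$, which gives the approximation as $q\to\infty$.

By continuity, some profile (12) has $\mathcal D/\mathcal I>\lambda-\varepsilon$. Lemma 5 completes the proof of Theorem 2.

## 5 Extensions

### 5.1 Arbitrary priorities

Corollary 1 needs its restriction on priorities. Take a one-to-one market with independent uniform priorities and equal popularities, and let one school's popularity tend to zero. In the limit everyone ranks it last, so $n$ students compete for the other $n-1$ schools.

Ashlagi, Kanoria and Leshno (2017) show that, in a uniform market with one excess student, the students' average rank is $\Omega(n/\log n)$ in every stable matching with high probability. Under IA, the coupon-collector bound in Ortega (2026) shows that those $n-1$ schools all receive an application within $O(n\log n)$ applications in expectation. At most $2n$ applications follow. The ratio is therefore unbounded when both popularities and priorities are unrestricted.

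### 5.2 Unbounded quotas

With uniform preferences, a sharp bound holds for all priorities.

**Theorem 3.** *Consider balanced markets with $m$ schools and uniform preferences.*

*(a) For all quotas and priorities, $r^{\mathrm{DA}}\le\frac{2m}{m+1}\,r^{\mathrm{IA}}$.*

*(b) If $\max_sq_s\le(1+o(1))\log m$ as $m\to\infty$, then $r^{\mathrm{DA}}/r^{\mathrm{IA}}\to1$ for every sequence of priority profiles.*

*(c) Fix $c>1$. If one school has $\lfloor c\log m\rfloor$ seats and every other school has one, then some sequence of priority profiles satisfies*
$$\liminf_{m\to\infty}\frac{r^{\mathrm{DA}}}{r^{\mathrm{IA}}}\ge\frac{2c}{c+1}.$$

Part (c) shows that neither the constant $2$ in (a) nor the threshold in (b) can be improved.

The reason for the gap is as follows. Once only the large school has free seats, IA leaves the same students searching for it, and each finds it about halfway down her list. DA with independent priorities keeps passing the search to newly displaced students, so each seat costs about $m$ applications. Appendix A contains the proof.

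## 6 Conclusion

The first-order equivalence of IA and DA can be broken by a few unpopular schools or by one school of logarithmic size. Under logit preferences and a common priority, however, DA's expected average rank is asymptotically at most $\lambda$ times that of any application procedure as ranks grow, and IA approaches this limit. We leave open whether the error term in Theorem 1 can be removed. We also leave open the exact constant for one-to-one markets, which lies between $1.298$ and $\lambda$.

## A Proof for unbounded quotas

Set $w_s=1$. Run either mechanism in its usual rounds, revealing applications one at a time on the pooled clock. Let $\Gamma$ be the time of the last useful tick.

Every school $s$ that a called student has tried has rejected her, so it already has at least $q_s$ ticks. Hence every useful tick is an application. By balance, the number of applicants in a round equals the number of useful ticks still missing at its start. Each application supplies at most one of them. Both mechanisms therefore end exactly at time $\Gamma$.

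Until then, applications arrive at rate $m$ minus the number of schools the called student has tried. In particular,
$$\mathbb E[T^A]\le m\,\mathbb E[\Gamma]\qquad\text{for }A\in\{\mathrm{IA},\mathrm{DA}\}.\tag{14}$$

**Part (a).** Let $K_i$ be student $i$'s rank under IA, and put $\pi_k=\mathbb P(K_i\ge k)/(m-k+1)$ for $1\le k\le m$. Her $k$-th call, if it occurs, has mean duration $1/(m-k+1)$. Thus $\mathbb E[\tau_i]=\sum_k\pi_k$.

When IA is run without her, some school keeps an empty seat. That school is determined by the others' preferences, and it accepts her if she reaches it. Conditional on $K_i\ge k$, she is therefore accepted in round $k$ with probability at least $1/(m-k+1)$. It follows that $\pi_k$ is nonincreasing. Chebyshev's sum inequality gives
$$\mathbb E[K_i]=\sum_{k=1}^m(m-k+1)\pi_k\ge\frac{m+1}2\,\mathbb E[\tau_i].$$
Since $\sum_i\tau_i=\Gamma$, summing over students and using (14) proves (a).

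**Part (b).** Let $\bar q=\max_sq_s$ and
$$\varphi(t)=\mathbb E|V(t)|=\sum_s\mathbb P(\operatorname{Poi}(t)<q_s).$$
Define $t_*$ by $\varphi(t_*)=1$. Since $me^{-t}\le\varphi(t)\le m2^{\bar q}e^{-t/2}$, we have $\log m\le t_*=O(\log m)$. Hence $\beta:=\bar q/t_*\le1+o(1)$.

Comparing Poisson probabilities term by term gives
$$\varphi(at_*)\le\exp\bigl(-t_*(a-1-\beta\log a)\bigr)\qquad(a\ge1),\tag{15}$$
with the reverse inequality for $0<a\le1$.

Fix $0<\varepsilon<1/2$. For large $m$ and all $a\ge1+\varepsilon$, we have $a-1-\beta\log a\ge c_\varepsilon(a-1)$ with $c_\varepsilon>0$. Since $\mathbb P(\Gamma>t)\le\varphi(t)$, integrating (15) gives
$$\mathbb E[\Gamma]\le(1+\varepsilon)t_*+O_\varepsilon(1).$$

Next, $\varphi((1-\varepsilon)t_*)\ge m^\delta$ for some $\delta=\delta(\varepsilon)>0$ and all large $m$. There are two cases.

- If $t_*\le(1+\varepsilon)\log m$, then $\varphi((1-\varepsilon)t_*)\ge me^{-(1-\varepsilon)t_*}\ge m^{\varepsilon^2}$.
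- Otherwise $\beta\le(1+o(1))/(1+\varepsilon)$. Use the reverse of (15) together with $-\log(1-\varepsilon)<\varepsilon(1+\varepsilon)$.

The count $|V(t)|$ is a sum of independent indicators. With probability tending to one, at time $(1-\varepsilon)t_*$ at least $m^\delta/2$ schools are below quota and at most $2mt_*$ ticks have occurred. Every completed round then had at least $m^\delta/2$ applicants, so only $o(m)$ rounds have begun. On this event, applications have arrived at rate $m-o(m)$ throughout. Thus, for both mechanisms,
$$1-\varepsilon-o(1)\le\frac{\mathbb E[T^A]}{mt_*}\le1+\varepsilon+o(1).$$
Letting $\varepsilon\downarrow0$ proves (b).

**Part (c).** Let $\Gamma'$ be the time by which every one-seat school has ticked. It is the maximum of $m-1$ standard exponentials. The time $\Gamma$ is the larger of $\Gamma'$ and a sum of $\lfloor c\log m\rfloor$ standard exponentials. Hence $\Gamma'/\log m\to1$ and $\Gamma/\log m\to c$ in $L^1$.

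In round $k$ of IA, the active students choose independently, and each picks any given school with a free seat with probability $1/(m-k+1)$. The vector of empty seats is therefore a Markov chain whose transitions do not involve priorities. Since $T^{\mathrm{IA}}$ is the sum over rounds of the number of empty seats, its law is the same for all priorities.

We may thus apply the last claim of Theorem 1. Here $\rho(V)=(m+1)/(|V|+1)$, so (3) and (5) give
$$\mathbb E[T^{\mathrm{IA}}]\le(m+1)\,\mathbb E\int_0^\Gamma\frac{|V(u)|}{|V(u)|+1}\,du\le(m+1)\,\mathbb E\Bigl[\Gamma'+\frac{\Gamma-\Gamma'}2\Bigr]=\Bigl(\frac{c+1}2+o(1)\Bigr)m\log m.\tag{16}$$

For DA, draw priorities independently and uniformly, and decide each application as it arrives. This does not change the outcome (McVitie and Wilson, 1971), and the process still ends at $\Gamma$. We show that no student applies often, in the spirit of Lemma 3.5 of Ashlagi et al. (2021).

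Let $Q=\lceil(\log m)^2\rceil$, and observe the process until time $c\log m$. Each of the following holds with probability tending to one.

1. *No school ticks more than $Q$ times.* This follows from a Poisson tail bound and a union bound.
2. *No student is displaced more than $Q$ times.* Ticks of the school currently holding her arrive at rate at most one, so the same bound applies.
3. *No student has $Q^2$ consecutive applications rejected on arrival.* Reveal only the relative priorities of a school's applicants. An application to a school $s$ with $h<Q$ earlier applicants is then held with conditional probability $\min(1,q_s/(h+1))\ge1/Q$. A union bound over students and starting positions shows that item 1 holds and item 3 fails with probability at most $nm\,e^{-Q}=o(1)$.

On these events, every student makes $O(Q^3)=o(m)$ applications by time $c\log m$. Applications therefore arrive at rate $m-o(m)$ until time $\min(\Gamma,c\log m)$, and
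$$\mathbb E[T^{\mathrm{DA}}]\ge(c-o(1))\,m\log m.$$
For each $m$, some fixed priority profile attains at least this average. Comparing with (16) proves (c). ∎
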